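\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\cal D}}
\newcommand{\A}{{\cal A}}


\begin{document}
\begin{titlepage}
\title{\bf ON THE PERMUTATION CAPACITY OF SPARSE BIPARTITE DIGRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}

Every orientation of a long path is known to admit exponentially more pairwise different
permutations than the robust, orientation--free condition allows. We prove this for all large
connected bipartite graphs of bounded degree, even if the permutations have to serve
subexponentially many orientations at once. The proof gives a lower bound, in terms of linear
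extensions, for every bipartite graph with $n$ vertices and $O(n)$ edges. For the worst
orientation of such a graph, the bound is tight up to a factor $2^{o(n)}$ precisely when the
removal of $o(n)$ vertices leaves a disjoint union of complete bipartite graphs.

\end{abstract}
\end{titlepage}

\section{A question}

We wish to fill a table with as many rows as possible, each row listing the vertices of an
oriented graph in some order. For every ordered pair of rows, some column must contain the tail
of an edge in the first row and its head in the second. How much do we lose if the directions of
the edges are revealed only after the table is complete? For a matching nothing is lost. For a
path the loss is exponential, whatever the directions turn out to be. We will see that among
sparse bipartite graphs the behaviour of the path is the rule, and that an exception has to be
close to a disjoint union of complete bipartite graphs.

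\section{Background for the information theorist}

Sperner capacity is the version of Shannon's zero--error capacity \cite{Sh} for directed graphs.
Gargano, K\"orner and Vaccaro \cite{GKV} proved that, once the type of the codewords is fixed, one
code can serve a finite family of finite digraphs at the rate of the worst member. In other words,
ignorance of the digraph is asymptotically free.

K\"orner and Malvenuto \cite{KM} began the study of codes whose words are permutations, see also
\cite{KMS}. Cohen, Fachini and K\"orner \cite{CFK} carried this over to digraphs and asked whether
ignorance is still free for the family of all orientations of the infinite path $L$. They showed
that each orientation has capacity at least $\frac{\log 3}{3}$, and they conjectured that the whole
family has capacity $\frac12$. (Logarithms are binary.) Brightwell, Cohen, Fachini, Fairthorne,
K\"orner, Simonyi and T\'oth \cite{BCF} answered the question without deciding the conjecture. They
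proved that the family has capacity at most $\log\frac{\pi}{2}$, while each member has capacity at
least $\log\frac{1+\sqrt5}{2}$.

That separation compares two constants computed for one graph. Other bipartite graphs were studied
by Golowich, Kim and Zhou \cite{GKZ}, in the undirected setting. Our aim is to find out how far the
separation extends. The upper bound of \cite{BCF} generalizes at once, and our contribution is a
construction that exceeds it without evaluating it. We do not improve the numerical bounds for $L$
itself, and we leave the conjecture of \cite{CFK} open.

\section{Digraph--different permutations}

A permutation of an $n$--element set $V$ is a bijection $\pi:[n]\to V$, and $\pi^{-1}(v)$ is the
{\em position} of $v$. Let $D$ be a digraph on $V$. A set of permutations of $V$ is a
{\em $D$--code} if for every ordered pair $(\pi,\rho)$ of distinct members there is an $i$ with
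$(\pi(i),\rho(i))\in E(D)$. Let $N(D)$ be the largest size of a $D$--code. For a nonempty family
$\D$ of digraphs on $V$, let $N(\D)$ be the largest size of a set that is a $D$--code for all
$D\in\D$. If $D$ has vertex set $\N$ and induces $D_n$ on $[n]$, its {\em permutation capacity} is
$$R(D)=\limsup_{n\to\infty}\frac1n\log N(D_n).$$

The following upper bound is a case of Alon's theorem on set pairs \cite{Al}. We include a proof,
which uses resultants in the manner of Blokhuis \cite{Bl}.

\begin{lem}\label{lem:rank}
Suppose that $E(D)\subseteq\bigcup_j A_j\times B_j$, where $A_j\cap B_j=\emptyset$ for each $j$.
Then
$$N(D)\leq\prod_j\binom{|A_j|+|B_j|}{|A_j|}.$$
\end{lem}

\proof
Consider the matrix, indexed by a $D$--code, with entries
$$f(\pi,\rho)=\prod_j\ \prod_{a\in A_j,\,b\in B_j}\bigl(\pi^{-1}(a)-\rho^{-1}(b)\bigr).$$
It is diagonal and nonsingular. For fixed $\rho$, the $j$'th factor is a symmetric polynomial in the
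$|A_j|$ numbers $\pi^{-1}(a)$, of degree at most $|B_j|$ in each. Such polynomials form a space of
dimension $\binom{|A_j|+|B_j|}{|A_j|}$. The rank of the matrix is at most the product of these
dimensions.
\hfill$\Box$

\medskip
Now let $G$ be a bipartite graph on $n$ vertices, with colour classes $A$ and $B$. A linear order of
its vertices is {\em admissible} if the endpoint in $A$ of every edge precedes the endpoint in $B$.
These orders are the linear extensions of a partial order. We write $\ell(G)$ for their number and
put
$$Q(G)=\frac{n!}{\ell(G)}.$$
Thus $1/Q(G)$ is the volume of
$$P(G)=\{x\in(0,1)^{V(G)}:\ x_a<x_b \hbox{ for all edges } ab,\ a\in A,\ b\in B\}.$$
It follows that $Q$ is multiplicative over components, does not depend on the choice of the colour
classes, and does not increase when we pass to a subgraph. Also $Q(G)\leq2^n$, because $P(G)$
contains all points of the cube with coordinates below $\frac12$ on $A$ and above $\frac12$ on $B$.
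We have $Q(K_{a,b})=\binom{a+b}{a}$, and the path $P_4$ on four vertices has $Q(P_4)=24/5$.

Our main result, Theorem \ref{thm:main}, implies that if $G$ has $O(n)$ edges, then every
orientation $D$ of $G$ satisfies
$$N(D)\geq 2^{-o(n)}Q(G).$$
It also gives an exponential gain over $Q(G)$ as soon as $G$ has linearly many disjoint induced
copies of $P_4$.

\section{Robust capacity}

The next notion is from \cite{CFK}.

\begin{defi}
Two permutations of the vertices of a graph $G$ are {\em robustly $G$--different} if the endpoints
of some edge occupy the same two positions in both, in opposite order. Let $NN(G)$ be the largest
size of a set of pairwise robustly $G$--different permutations. If $G$ has vertex set $\N$ and
induces $G_n$ on $[n]$, its {\em robust capacity} is
$$RR(G)=\limsup_{n\to\infty}\frac1n\log NN(G_n).$$
\end{defi}

If $\pi$ and $\rho$ are not robustly different, then some orientation of $G$ contains none of the
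pairs $(\pi(i),\rho(i))$. Hence $NN(G)=N(\D)$ for the family $\D$ of all orientations of $G$. The
following bound is due to \cite{BCF} in the case of the path.

\begin{lem}\label{lem:rob}
Every finite bipartite graph satisfies $NN(G)\leq Q(G)$.
\end{lem}

\proof
Associate with $\pi$ those linear orders of $[n]$ in which $\pi^{-1}(a)$ precedes $\pi^{-1}(b)$ for
all edges $ab$ with $a\in A$. There are $\ell(G)$ of them, and two robustly different permutations
have none in common.
\hfill$\Box$

\medskip
Any exponential gain over $Q(G)$ therefore separates the two kinds of capacity. In particular, we
will obtain
$$\inf_D R(D)\geq RR(G)+\frac{1}{2000\,\Delta^4}$$
for every bipartite graph $G$ on $\N$ whose degrees are at most $\Delta$ and whose initial segments
$G_n$ are connected. Here $D$ runs over the orientations of $G$. Every infinite connected bipartite
graph of bounded degree has such a numbering, so this applies to regular trees and to grids of any
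dimension.

\section{Constructions}

We start with two robust codes. The first shows that the separation has exceptions.

\begin{prop}\label{prop:star}
If every component of $G$ is a star with an odd number of edges, then
$$NN(G)=\min_D N(D)=Q(G),$$
where $D$ runs over the orientations of $G$.
\end{prop}

\proof
For odd $r$, split the complete graph on $[r+1]$ into $r$ perfect matchings. Let $\pi_i$ put the
centre of $K_{1,r}$ in position $i$, and the $j$'th leaf in the position matched to $i$ by the $j$'th
matching. These $r+1=Q(K_{1,r})$ permutations are pairwise robustly different. Concatenation over the
components gives $NN(G)\geq Q(G)$. Every orientation has $N(D)\geq NN(G)$, and the one leading away
from the centres has $N(D)\leq Q(G)$ by Lemma \ref{lem:rank}.
\hfill$\Box$

\medskip
The second shows that the value $\frac12$, conjectured for the path, is not an upper bound in the
class of graphs we consider. So it would not suffice to prove that all orientations exceed $\frac12$.

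\begin{prop}\label{prop:257}
There is a connected bipartite graph $H$ on $16$ vertices with $NN(H)\geq 2^8+1$. Consequently, some
connected bipartite graph $G$ on $\N$ of maximum degree $7$ has $RR(G)>\frac12$.
\end{prop}

\proof
Let $F$ be the field with four elements and fix $\omega\in F\setminus\{0,1\}$. For each $t\in F$ take
vertices $u_t^0,u_t^1,v_t,w_t$, and join $v_t$ to the other three. Also join $u_0^i$ to $u_t^j$ for
all $t\neq0$ and $i,j\in\{0,1\}$. The resulting graph $H$ is connected and bipartite. Name the
sixteen positions $p_t^0,p_t^1,q_t,r_t$, $t\in F$.

For $\alpha\in\{0,1\}^F$ and $g,h\in F$, define a permutation by putting, for every $t$,
$$v_t \hbox{ at } p_t^{\alpha_t},\qquad w_t \hbox{ at } p_t^{1-\alpha_t},\qquad
u_t^{\alpha_t} \hbox{ at } q_{t+g},\qquad u_t^{1-\alpha_t} \hbox{ at } r_{t+h}.$$
If two of these differ in $\alpha_t$, they exchange $v_t$ and $w_t$. If they have the same $\alpha$
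and $g\neq g'$, they exchange $u_0^{\alpha_0}$ and $u_t^{\alpha_t}$ for $t=g+g'$. The case $h\neq h'$
is alike. This gives $256$ pairwise robustly different permutations.

One more permutation puts $u_t^i$ at $p_t^i$, $v_t$ at $q_{\omega t}$ and $w_t$ at $r_t$. Given
$(\alpha,g,h)$, let $t$ be the solution of $\omega t=t+g$. The old permutation and the new one
exchange the adjacent vertices $v_t$ and $u_t^{\alpha_t}$.

For $G$, take consecutively numbered copies of $H$ and join the vertex $w_0$ of each copy to that of
the next. Concatenation gives $RR(G)\geq\frac{1}{16}\log257$.
\hfill$\Box$

\medskip
The main construction needs three lemmas. The first lets us discard vertices of high degree. It is a
known step in proofs of the Bj\"orner--Wachs inequality, cf.\ \cite[Lemma 4.6]{CPP}.

\begin{lem}\label{lem:del}
For every vertex $w$ of a finite bipartite graph, $Q(G)\leq(\deg w+1)\,Q(G-w)$.
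\end{lem}

\proof
By symmetry let $w\in B$. For $0<t<1$, multiply by $t$ the coordinates belonging to the neighbours of
$w$. This maps $P(G-w)$ into the section $x_w=t$ of $P(G)$ and multiplies volume by $t^{\deg w}$. Now
integrate over $t$.
\hfill$\Box$

\medskip
The second lemma produces differences in both directions. For a single orientation this is done by
fixing a sum of ranks, as in \cite{CFK}. To treat exponentially many orientations we fix all such
sums approximately, by the argument familiar from the perceptron algorithm.

Let $X=X_1\times\dots\times X_k$, where $1\leq|X_i|\leq5$. A {\em ranking} of $X$ is a sequence
$r=(r_1,\dots,r_k)$ of injections $r_i:X_i\to\{0,\dots,4\}$. A subset of $X$ is an {\em antichain}
for $r$ if every ordered pair $(x,y)$ of distinct members has $r_i(x_i)<r_i(y_i)$ for some $i$.

\begin{lem}\label{lem:anti}
For every $\eta>0$ there is a $\gamma>0$ such that the following holds for all large $n$. If
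$k\leq n$ and at most $2^{\gamma n}$ rankings of $X$ are given, then $X$ can be partitioned into at
most $2^{\eta n}$ sets, each an antichain for all the given rankings.
\end{lem}

\proof
Choose $0<\xi<\frac12$ with $h(\xi)+2\xi\leq\eta/2$, where $h$ is the binary entropy function, and
put $\gamma=\eta\xi^2/480$. A Hamming ball of radius $\xi n$ in $X$ has at most
$2^{(h(\xi)+2\xi)n}$ points. So we can colour $X$ greedily with at most $2^{\eta n/2}$ colours in such
a way that distinct points of one colour differ in more than $\xi n$ coordinates.

Regard $x\in X$ as a $0$--$1$ vector, and a ranking $r$ as a real vector, both indexed by the
disjoint union of the $X_i$. Then
$$\|x\|^2\leq n,\qquad \|r\|^2\leq30n,\qquad \langle r,x\rangle=\sum_i r_i(x_i).$$
For a given $x$, start from $z=0$. While some given ranking has $|\langle r,x-z\rangle|>\xi n/2$, add
$\pm\frac{\xi}{60}r$ to $z$, with the sign of this inner product. Each step decreases $\|x-z\|^2$ by
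at least
$$\frac{\xi^2n}{60}-\frac{30\,\xi^2n}{3600}=\frac{\xi^2n}{120}.$$
So the process stops within $120/\xi^2$ steps, at a vector $z(x)$. For large $n$ the number of
possible vectors $z(x)$ is at most $(2\cdot2^{\gamma n}+1)^{120/\xi^2}\leq2^{\eta n/2}$.

Partition $X$ according to the colour of $x$ and the vector $z(x)$. Two distinct points $x,y$ of one
class satisfy $|\langle r,x-y\rangle|\leq\xi n$ for every given $r$. If we had
$r_i(x_i)\geq r_i(y_i)$ for all $i$, then $\langle r,x-y\rangle$ would be at least their Hamming
distance, which exceeds $\xi n$.
\hfill$\Box$

\medskip
The third lemma tells us which edges to use. An undirected code can be built recursively by writing
either endpoint of an edge in the first position, see \cite{GKZ}. We will fill many positions at a
time, and let an admissible order select the edges.

Let $\lambda$ be an admissible order of a bipartite graph $H$, with first $k$ vertices
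$w_1,\dots,w_k$. If $w_i$ is a non--isolated vertex of $A$, let $X_i$ consist of $w_i$ and its
earliest neighbour in $\lambda$. Otherwise let $X_i=\{w_i\}$. We call
$X(\lambda)=X_1\times\dots\times X_k$ the {\em box} of $\lambda$. A sequence $s=(s_1,\dots,s_k)$ of
vertices is {\em scattered} if any two of its entries are at distance at least $3$.

\begin{lem}\label{lem:box}
A scattered sequence $s$ belongs to the boxes of at least $\ell(H-s)$ admissible orders of $H$.
\end{lem}

For $k=1$ this is the promotion argument for linear extensions, see Edelman, Hibi and Stanley
\cite{EHS} and Sidorenko \cite{Si}. It underlies the combinatorial proofs of Sidorenko's inequality
in \cite{GG} and \cite{CPP}. The point here is that distant promotions can be performed together.

\medskip
\proof
Let $\mu$ be an admissible order of $H-s$. If $s_i\in A$, or if $s_i$ is isolated, put $w_i=s_i$.
Otherwise $s_i\in B$ has neighbours, all of them in $H-s$. In this case let $w_i$ be the last of them
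in $\mu$, and write $s_i$ in the place of $w_i$. The $w_i$ are distinct because $s$ is scattered.
Finally, write $w_1,\dots,w_k$ in front. This gives an order $\lambda$ of $V(H)$.

To see that $\lambda$ is admissible, take an edge $ab$ with $a\in A$. The vertex $b$ is not among the
$w_i$, so we are done if $a$ is among them. If not, then $a$ is in $H-s$ and has kept its place.
Either $b$ has kept its place too, or it stands in the place of its last neighbour, which is not $a$.
In both cases $a$ precedes $b$.

Suppose that $s_i\neq w_i$. The other neighbours of $w_i$ are at distance $2$ from $s_i$. So they are
not entries of $s$, and they have kept their places, all of which follow the old place of $w_i$. Hence
$s_i$ is the earliest neighbour of $w_i$ in $\lambda$. This shows that $s\in X(\lambda)$.

We recover $\mu$ from $\lambda$ by deleting the first $k$ entries and writing $w_i$ for $s_i$
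whenever these differ. Thus different orders $\mu$ give different orders $\lambda$.
\hfill$\Box$

\medskip
Let $p_\Delta(G)$ be the number of induced copies of $P_4$ in $G$ whose four vertices all have degree
at most $\Delta$ in $G$.

\begin{thm}\label{thm:main}
For all integers $d\geq1$, $\Delta\geq2$ and every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ with
the following property. Let $G$ be a bipartite graph with $n\geq n_0$ vertices and at most $dn$ edges,
and let $\D$ be a nonempty family of at most $2^{\gamma n}$ orientations of $G$. Then
$$\log N(\D)\geq\log Q(G)+\frac{p_\Delta(G)}{1000\,\Delta^4}-\varepsilon n.$$
\end{thm}

\proof
We show that the ratio of $N$ to $Q$ is, up to a small loss, at least its average over random induced
subgraphs. A sparse random induced subgraph has many components equal to $P_4$, and each of these
contributes a factor $25/24$.

\medskip\noindent{\em Parameters.}
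Choose an integer $\Lambda\geq\Delta$ with $2d\log(\Lambda+1)/\Lambda\leq\varepsilon/2$, and delete
all edges at vertices of degree larger than $\Lambda$. This does not increase $N(\D)$ and does not
decrease $p_\Delta$. By Lemma \ref{lem:del}, it decreases $\log Q$ by at most
$$\sum_{\deg w>\Lambda}\log(\deg w+1)\leq 2dn\,\frac{\log(\Lambda+1)}{\Lambda}\leq\frac{\varepsilon n}{2}.$$
So we may assume that all degrees are at most $\Lambda$, and prove the bound with $\varepsilon/2$ in
place of $\varepsilon$.

Let $0<\beta\leq1/\Delta$ be small in terms of $\Delta$, $\Lambda$ and $\varepsilon$, and put
$$k=\Bigl\lfloor\frac{\beta^2n}{\Lambda^2}\Bigr\rfloor,\qquad \eta=\frac{\beta^3}{2\Lambda^2}.$$
Take $\gamma$ from Lemma \ref{lem:anti} and let $n$ be large. For $S\subseteq V(G)$, write $\ell(S)$,
$Q(S)$ and $N(S)$ for the quantities belonging to the induced subgraph $G[S]$ and to the restrictions
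of the members of $\D$. All three equal $1$ for the empty set. Put
$$\varphi(S)=N(S)/Q(S).$$

\medskip\noindent{\em Averaging.}
Let $|S|=m\geq k$, and let $\lambda$ be an admissible order of $G[S]$. Every $D\in\D$ defines a
ranking of $X(\lambda)$: in each factor that is an edge, the tail gets rank $0$ and the head rank $1$,
while singletons get rank $0$. Take one class of the partition given by Lemma \ref{lem:anti}. Continue
each scattered sequence $s$ in this class by all the words of an optimal code for $S\setminus s$. The
permutations so obtained form a code for every member of $\D$, restricted to $S$. Summing over the
classes, we get
$$2^{\eta n}N(S)\geq\sum_{s\in X(\lambda),\ s\ {\rm scattered}}N(S\setminus s).$$
Now sum over $\lambda$ and apply Lemma \ref{lem:box}:
$$2^{\eta n}N(S)\,\ell(S)\geq\sum_{s\ {\rm scattered}}N(S\setminus s)\,\ell(S\setminus s).$$
After division by $m!$ this reads
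$$\varphi(S)\geq2^{-\eta n}\,\frac{(m-k)!}{m!}\sum_{s\ {\rm scattered}}\varphi(S\setminus s).$$

We iterate this inequality. Let $t\geq0$ satisfy $|S|-tk\geq\beta n$. Order $S$ uniformly at random,
remove the first $t$ blocks of $k$ vertices, and call the remaining set $T$. Let $\A$ be the event that
all $t$ blocks are scattered in $G$, and hence in any induced subgraph containing them. Since
$t\leq n/k\leq2\Lambda^2/\beta^2$, we have $t\eta\leq\beta$, and so
\begin{equation}\label{eq:avg}
\varphi(S)\geq2^{-\beta n}\,\E\bigl[{\bf 1}_{\A}\,\varphi(T)\bigr].
\end{equation}
Each removed vertex is drawn from at least $\beta n$ candidates. At most $k\Lambda^2\leq\beta^2n$ of
them are within distance $2$ of an earlier vertex of the same block. Therefore
\begin{equation}\label{eq:prob}
\Pr(\A)\geq(1-\beta)^n\geq2^{-2\beta n}.
\end{equation}

\medskip\noindent{\em A bound for all subsets.}
If $|S|\leq2\beta n$, then $\varphi(S)\geq1/Q(S)\geq2^{-2\beta n}$. For larger $S$ we can choose $t$
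so that $\beta n\leq|T|\leq2\beta n$. By (\ref{eq:avg}) and (\ref{eq:prob}),
\begin{equation}\label{eq:all}
\varphi(S)\geq2^{-5\beta n}\qquad\hbox{for every } S\subseteq V(G).
\end{equation}

For a path with consecutive vertices $1,2,3,4$, consider the permutations
$$1234,\qquad 1243,\qquad 1324,\qquad 2134,\qquad 2143.$$
Whenever the tree of their prefixes branches, it has two branches, labelled by the endpoints of an
edge. Given an orientation, put the tail before the head at each branching and rank the five
permutations lexicographically. If $\pi$ has lower rank than $\rho$, then $(\pi(i),\rho(i))$ is an
oriented edge at the first position $i$ where they differ. (That these five permutations can be ranked
in this way is an observation of Simonyi reported in \cite{CFK}.)

Let $q=q(S)$ be the number of components of $G[S]$ isomorphic to $P_4$, and let $S'$ be the union of
the other components. Apply Lemma \ref{lem:anti} to the product of the $q$ five--element sets. Its
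largest class is a code for these $q$ components, so concatenation gives
$N(S)\geq2^{-\eta n}5^qN(S')$. On the other hand, $Q(S)=(24/5)^qQ(S')$. Using (\ref{eq:all}) for $S'$
we obtain
\begin{equation}\label{eq:gain}
\varphi(S)\geq2^{-6\beta n}\Bigl(\frac{25}{24}\Bigr)^{q(S)}\qquad\hbox{for every } S\subseteq V(G).
\end{equation}

\medskip\noindent{\em Finding the components.}
We use (\ref{eq:avg}) once more, with $S=V(G)$ and with $t$ chosen so that
$n/\Delta\leq|T|<n/\Delta+k$. The set $T$ is uniformly distributed among the sets of its size. A path
counted by $p_\Delta(G)$ has at most $4\Delta-6$ neighbours outside it. It is a component of $G[T]$ if
$T$ contains its four vertices and none of these neighbours. We have
$$\Delta^{-4}\Bigl(1-\frac1\Delta\Bigr)^{4\Delta-6}>\frac{1}{e^4\Delta^4}>\frac{1}{55\,\Delta^4}.$$
Hence $\E\,q(T)\geq p_\Delta(G)/(55\Delta^4)$, provided that $\beta$ is small and $n$ is large.

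Exchanging one vertex of $T$ for another changes $q(T)$ by at most $2\Lambda$. So the martingale that
exposes the elements of $T$ one at a time has differences at most $2\Lambda$, and Azuma's inequality
(see \cite{Mc}) gives
$$\Pr\bigl(q(T)\leq\E\,q(T)-u\bigr)\leq\exp\Bigl(-\frac{u^2}{8\Lambda^2n}\Bigr).$$
For $u=5\Lambda\sqrt\beta\,n$ the right side is less than $e^{-3\beta n}$. By (\ref{eq:prob}), for
large $n$ the events $\A$ and $q(T)>\E\,q(T)-u$ occur together with probability at least
$2^{-2\beta n-1}$. Now (\ref{eq:avg}) and (\ref{eq:gain}) yield
$$\log\varphi(V(G))\geq\Bigl(\frac{p_\Delta(G)}{55\,\Delta^4}-5\Lambda\sqrt\beta\,n\Bigr)\log\frac{25}{24}
-9\beta n-1.$$
Since $\log\frac{25}{24}>0.058$, this proves the theorem for sufficiently small $\beta$.
\hfill$\Box$

\begin{cor}\label{cor:conn}
Fix $\Delta\geq2$. Let $G_n$ be a connected bipartite graph on $n$ vertices with degrees at most
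$\Delta$, and let $\D_n$ be a nonempty family of $2^{o(n)}$ of its orientations. Then
$$\log N(\D_n)\geq\log NN(G_n)+\frac{n}{2000\,\Delta^4}-o(n).$$
In particular, if the $G_n$ are the initial segments of a graph $G$ on $\N$, then every orientation
$D$ of $G$ has $R(D)\geq RR(G)+1/(2000\Delta^4)$.
\end{cor}

\proof
If $n>\Delta^2+1$, then every vertex has another one at distance exactly $3$, and is therefore an end
of an induced $P_4$. So $p_\Delta(G_n)\geq n/2$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:rob}.
\hfill$\Box$

\medskip
We can now say for which sparse graphs the worst orientation exceeds $Q(G)$ exponentially. Let
$\tau(G)$ be the least number of vertices whose removal leaves a disjoint union of complete bipartite
graphs and isolated vertices.

\begin{thm}\label{thm:dich}
Fix $d$, and let $G_n$ be bipartite with $n$ vertices and at most $dn$ edges. Let $D$ run over the
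orientations of $G_n$.

{\rm (i)} For every $\alpha>0$ there is a $c=c(d,\alpha)>0$ such that, for all large $n$ with
$\tau(G_n)\geq\alpha n$,
$$\min_D N(D)\geq2^{cn}Q(G_n)\geq2^{cn}NN(G_n).$$

{\rm (ii)} If $\tau(G_n)=o(n)$, then
$$\log\min_D N(D)=\log Q(G_n)+o(n).$$
\end{thm}

\proof
(i) We may assume $\alpha\leq1$. A connected bipartite graph without an induced $P_4$ has diameter at
most $2$, so it is complete bipartite or a single vertex. Hence a maximal family of disjoint induced
copies of $P_4$ in $G_n$ has at least $\alpha n/4$ members. For $\Delta=\lceil16d/\alpha\rceil$, at
most $\alpha n/8$ vertices have degree larger than $\Delta$. Thus $p_\Delta(G_n)\geq\alpha n/8$, and
the claim follows from Theorem \ref{thm:main} and Lemma \ref{lem:rob}.

(ii) The lower bound is contained in Theorem \ref{thm:main}. For the upper bound, let $D$ direct all
edges from $A$ to $B$, and let $W$ be a set of vertices attaining $\tau(G_n)$. The edges are covered
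by the components of $G_n-W$ and the stars centred at the vertices of $W$. Lemma \ref{lem:rank} gives
$$N(D)\leq Q(G_n-W)\prod_{w\in W}(\deg w+1).$$
Here $Q(G_n-W)\leq Q(G_n)$. If $W\neq\emptyset$, the inequality between the arithmetic and geometric
means bounds the product by $\bigl((2d+1)n/|W|\bigr)^{|W|}=2^{o(n)}$.
\hfill$\Box$

\bigskip
\par\noindent{\bf Remark}
\medskip

By Proposition \ref{prop:star}, the separation in Corollary \ref{cor:conn} can fail without
connectivity (take a matching) and without a bound on the degrees (take a star). The number $2^{o(n)}$
of orientations cannot be replaced by $2^{O(n)}$, since the family of all orientations is of that size.
Thus, for connected bipartite graphs of bounded degree, exponentially many orientations are necessary
and sufficient to bring the rate down to the robust one.

\section{Partial orders and tournaments}

The ratio $Q$ makes sense for every finite partial order $P$, as $|P|!$ divided by the number of
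linear extensions. Regard $P$ as the digraph with an edge $(a,b)$ whenever $a<b$. Recall that $P$ is
{\em series--parallel} if it can be built from single points by two operations, the disjoint union and
the placing of one order entirely below another. In \cite{CFK} it was proposed to study, for finite
digraphs, the functional $\kappa$ of \cite{KMS}. This is the supremum of $N$ over all ways of adding
isolated vertices. For series--parallel orders it can be read off from Lemma \ref{lem:rank}.

\begin{prop}
Every series--parallel order $P$ satisfies $\kappa(P)=N(P)=Q(P)$.
\end{prop}

\proof
Under disjoint union $Q$ is multiplicative, and codes can be concatenated. If $P_1$ is placed below
$P_2$, then $Q(P)=\binom{|P|}{|P_1|}Q(P_1)Q(P_2)$. In this case choose the set of positions of $P_1$ in
all possible ways, and fill it and its complement with codewords for $P_1$ and $P_2$. Two different
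sets of equal size give an edge in each direction. So $N(P)\geq Q(P)$ by induction.

The sets $P_1\times P_2$ arising from the operations of the second kind cover all edges, and $Q(P)$ is
the product of the corresponding binomial coefficients. Lemma \ref{lem:rank} gives $N(P)\leq Q(P)$.
Finally, adding isolated vertices keeps $P$ series--parallel and leaves $Q(P)$ unchanged.
\hfill$\Box$

\medskip
In particular, the transitive tournament on $n$ vertices has $\kappa=n!$. Series--parallel orders are
also the cases of equality in Sidorenko's inequality \cite{Si}, and Theorem \ref{thm:dich} may be seen
as an asymptotic counterpart of that fact for codes.

Two questions remain. First, Theorem \ref{thm:dich} does not decide whether the separation holds for
many disjoint copies of a fixed $K_{a,b}$. We do not know whether the stars of Proposition
\ref{prop:star} are the only such graphs for which it fails. Second, does the separation hold for all
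connected graphs of bounded degree? Our upper bound uses bipartiteness, but the phenomenon is not
confined to bipartite graphs. Lindzey \cite{Li} proved that $NN(K_n)\leq2^{n-1}$. Any eight vertices
of a tournament contain a transitive subtournament on four, so every tournament $D$ on $n$ vertices
has $N(D)\geq24^{(n-7)/4}$, which is exponentially larger.

\end{document}
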